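\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\Zs}{\mathscr{Z}_0}
\newcommand{\Zv}{\mathscr{Z}_{\bar M}}
\newcommand{\Var}{\mathsf{Var}}

\title{How Many Invalid Instrument Pairs Must Survive Screening?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validity set IV estimation discards the pairs of instrument values that the data refute. We ask how many invalid pairs it must keep when there are several monotone instruments and individuals respond to them differently. If the outcome takes $m$ values, removing all invalid pairs is possible if and only if there are at most $2m-1$ instruments. For any number of instruments, a share of at least $1/(4^m-2^m)$ of all pairs survives, and this bound is sharp within a factor of two. The share of valid pairs vanishes exponentially, so with many instruments almost all survivors are invalid, under every data generating process. The same conclusion holds for smooth continuous outcomes. The average of the surviving Wald ratios can have the wrong sign. Their median and their first-stage-weighted average always lie in the range of the individual treatment effects.
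\end{abstract}

\section{Introduction}

A comparison of two values of an instrumental variable (IV) identifies a local average treatment effect (LATE) if it satisfies exclusion, random assignment, and monotonicity \citep{IA}. These conditions have testable implications \citep{BP,Kit}. \citet{SW} use the implications as a screen. Their validity set IV (VSIV) estimator examines each pair of instrument values, drops the refuted pairs, and reports Wald ratios for the rest. The estimates are consistent for LATEs when the set $\Zs$ of pairs that survive in the population equals the set $\Zv$ of valid pairs. Otherwise, Sun and W\"uthrich show, the screen weakly reduces the bias of the vector of estimates.

This paper asks how close $\Zs$ can be to $\Zv$ in the \emph{best} case. We study one of the settings that motivate VSIV estimation. There are $L$ instruments, each of which encourages treatment, and individuals differ in which ones they respond to \citep{MTW,Goff}. A pair is valid if no instrument is lowered. It is invalid otherwise, because it has defiers. Any given invalid pair is refuted under some data generating process (DGP), so one might expect a sufficiently favorable DGP to refute them all.

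We show that no such DGP exists once $L$ passes a small threshold. For an outcome with $m$ values, $\Zs=\Zv$ is possible if and only if $L\le 2m-1$. With a binary outcome, four instruments are already too many. Moreover, the share of surviving pairs has a positive lower bound that does not depend on $L$, while the share of valid pairs is at most $(3/4)^L$. With a binary outcome and eight three-valued instruments, fewer than half of the survivors are valid. With twelve, fewer than one in ten are. These statements hold for every DGP in the model and are not a matter of sampling error.

The reason is that all the testable inequalities become easier to satisfy as a comparison becomes more encouraging. Across pairs, the events that they hold are therefore positively correlated. For discrete outcomes, the lower bound follows from this observation and the inequality of \citet{Harris}. Continuous outcomes involve infinitely many restrictions and need a further argument. We prove a dimension-free inequality for monotone maps into a Hilbert space and deduce a lower bound that depends only on the smoothness of the outcome densities.

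Finally, we ask what can be learned from a set of survivors that is mostly invalid. Weighting the Wald ratios by a power $\gamma$ of the first stage guarantees a convex average of treatment effects if and only if $\gamma\ge1$. Equal weights can reverse the sign with only two binary instruments. The median always lies in the range of the individual effects, even though the valid pairs may be a vanishing minority. All proofs are in the Appendix.

\paragraph{Notation:} Vectors are ordered coordinatewise. For a function $F$ of the instrument value, $\Delta F(z,z')=F(z')-F(z)$. Population probabilities and expectations are denoted by $\mathbb P$ and $E$. The \emph{share} of a set $\mathscr A\subseteq\mathcal Z^2$ of pairs is $s(\mathscr A)=|\mathscr A|/|\mathcal Z|^2$. We count the trivial pairs $(z,z)$ as valid and surviving. They have share $1/|\mathcal Z|$, and deleting them can only lower the fraction of survivors that are valid.

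\section{Pairwise Validity with Multiple Instruments}

\subsection{Valid Pairs and Surviving Pairs}

We observe an outcome $Y\in\mathbb R$, a treatment $D\in\{0,1\}$, and instruments $Z=(Z_1,\dots,Z_L)$ whose support is the grid
\[
\mathcal Z=\prod_{\ell=1}^L\{0,\dots,K_\ell-1\},\qquad K_\ell\ge2 .
\]
The potential treatments and outcomes are $D_z$ and $Y_{dz}$. Let $p(z)=\mathbb P(D=1|Z=z)$, so that $\Delta p$ is the first stage of a pair.

Following \citet{SW}, a pair $(z,z')$ is \emph{valid} if $Y_{dz}=Y_{dz'}$ a.s.\ for both $d$, $Z$ is independent of $(Y_{0z},Y_{1z},D_z,D_{z'})$, and $D_z\le D_{z'}$ a.s. The pair \emph{survives} if, for all Borel sets $B$,
\begin{equation}\label{eq:screen}
\begin{aligned}
\mathbb P(Y\in B,D=1|Z=z)&\le\mathbb P(Y\in B,D=1|Z=z'),\\
\mathbb P(Y\in B,D=0|Z=z)&\ge\mathbb P(Y\in B,D=0|Z=z').
\end{aligned}
\end{equation}
The valid pairs form $\Zv$ and the surviving pairs form $\Zs\supseteq\Zv$. Under i.i.d.\ sampling, the set selected by VSIV estimation equals $\Zs$ with probability tending to one \citep[Proposition 4.1]{SW}.

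\begin{assumption}\label{as:vm}
Let $T=(D_z)_{z\in\mathcal Z}$ denote the response type.
\begin{enumerate}
\item Exclusion: $Y_{dz}=Y_d$ a.s.\ for all $d$ and $z$.
\item Random assignment: $Z$ is independent of $(Y_0,Y_1,T)$.
\item Vector monotonicity: $D_z\le D_{z'}$ a.s.\ whenever $z\le z'$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:het}
Heterogeneous responses: $\mathbb P(D_z>D_{z'})>0$ whenever $z\not\le z'$.
\end{assumption}

Assumptions \ref{as:vm}(iii) and \ref{as:het} hold, for example, if $D_z=1\{B_0+\sum_\ell B_\ell z_\ell\ge0\}$ and the random coefficients have support $\mathbb R\times[0,\infty)^L$. Under the two assumptions, $\Zv=\{(z,z'):z\le z'\}$, and hence
\begin{equation}\label{eq:valid}
s(\Zv)=\prod_{\ell=1}^L\frac{K_\ell+1}{2K_\ell}\le\Big(\frac34\Big)^L .
\end{equation}
Define $F_{d,B}(z)=\mathbb P(Y_d\in B,D_z=1)$. Under Assumption \ref{as:vm}, each $F_{d,B}$ is nondecreasing, $F_{d,\mathbb R}=p$, and the slacks in \eqref{eq:screen} are $\Delta F_{1,B}$ and $\Delta F_{0,B}$. Thus
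\begin{equation}\label{eq:F}
(z,z')\in\Zs\iff\Delta F_{d,B}(z,z')\ge0\text{ for all }d\text{ and }B .
\end{equation}

Our constructions use the following class of DGPs.

\begin{example}[Follower Designs]\label{ex:follow}
Each individual follows one instrument $J$, where $\pi_\ell=\mathbb P(J=\ell)>0$ for all $\ell$. The treatment is $D_z=1\{z_J\ge V\}$, where $V$ is uniform on $\{1,\dots,K_J-1\}$ given $(J,Y_0,Y_1)$. The instruments are excluded and independent of these variables. Assumptions \ref{as:vm} and \ref{as:het} hold, and
\begin{equation}\label{eq:follow}
\Delta F_{d,B}(z,z')=\sum_{\ell=1}^L\mathbb P(J=\ell,Y_d\in B)\,\frac{z'_\ell-z_\ell}{K_\ell-1}.
\end{equation}
\end{example}

\subsection{Relationship to Existing Results}

\citet[Proposition 1.1]{Kit} shows that IV validity cannot be confirmed: an observed distribution that passes the test is also generated by \emph{some} DGP with an invalid instrument. For this reason \citet{SW} allow $\Zs$ to exceed $\Zv$. That argument leaves open whether the actual violations are detectable. We show that undetectable violations are present under \emph{every} DGP in the model, and we count them.

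\citet{JS} test the inequalities for pairs that change one instrument at a time. \citet{KP} derive testable implications of general support restrictions, including monotonicity in each instrument. These papers ask whether a given set of restrictions is consistent with the data. Our question is which false restrictions must be consistent with the data when the true ones are. \citet{dC} gives additional assumptions under which a single Wald ratio is causal despite defiers. We do not impose them, and individual survivors may have the wrong sign.

\section{Discrete Outcomes}

\subsection{The Share of Surviving Pairs}

\begin{assumption}\label{as:m}
$Y_0$ and $Y_1$ take values in a set of $m$ points, labeled $1,\dots,m$.
\end{assumption}

\begin{theorem}\label{th:floor}
\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{as:vm} and \ref{as:m},
\[
s(\Zs)\ge\frac1{4^m-2^m}.
\]
In addition, for every $t$, a fraction of at least $4^{-m}$ of the pairs with $\Delta p>t$ survives.
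\item If $L\ge2m-1$, some DGP satisfying Assumptions \ref{as:vm}, \ref{as:het}, and \ref{as:m} has
\[
s(\Zs)\le\prod_{\ell=1}^{2m-1}\frac{K_\ell+1}{2K_\ell}.
\]
\end{enumerate}
\end{theorem}

The bound in (ii) tends to $2/4^m$ as the $K_\ell$ grow, so (i) is sharp within a factor of two. For a binary outcome, the infimum of $s(\Zs)$ over all grids and DGPs lies between $1/12$ and $1/8$. The second claim in (i) shows that survival is not confined to pairs with a weak first stage.

If Assumption \ref{as:het} also holds, then Theorem \ref{th:floor}(i) and \eqref{eq:valid} give
\begin{equation}\label{eq:fdp}
\frac{|\Zv|}{|\Zs|}\le(4^m-2^m)\prod_{\ell=1}^L\frac{K_\ell+1}{2K_\ell}.
\end{equation}
For $m=2$ and $K_\ell=3$, the right side is $0.47$ at $L=8$ and $0.09$ at $L=12$.

The undetected violations need not be small. Take a follower design with binary instruments and $\pi_\ell=1/L$. By the law of large numbers, all but a vanishing share of pairs have complier and defier probabilities close to $1/4$ as $L\to\infty$. By Theorem \ref{th:floor}(i), for fixed $m$ the same holds for all but a vanishing fraction of the survivors, however the outcomes depend on $J$.

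\subsection{Exact Recovery of the Validity Pair Set}

The bound \eqref{eq:fdp} is informative when $L$ is large. The next theorem gives the exact number of instruments at which the first invalid survivor becomes unavoidable.

\begin{theorem}\label{th:exact}
Fix $m$ and the grid $\mathcal Z$. There is a DGP that satisfies Assumptions \ref{as:vm}, \ref{as:het}, and \ref{as:m} and has $\Zs=\Zv$ if and only if $L\le2m-1$.
\end{theorem}

Thus, for $L\ge2m$, the selection condition in Theorem 3.1 of \citet{SW} fails throughout the model. Their bias reduction result is unaffected. A researcher who knows the structure in Assumption \ref{as:vm} can of course use only the pairs with $z\le z'$. Theorem \ref{th:exact} shows that the screen cannot replace this knowledge.

\subsection{Other Selection Rules}

A different rule could use the whole observed distribution and could take Assumption \ref{as:vm} as given. Let $\mathscr Z_*$ be the set of pairs that are valid under at least one observationally equivalent DGP satisfying Assumption \ref{as:vm}. Suppose that, under each DGP satisfying this assumption, a rule keeps every valid pair with probability tending to one. Then it keeps all of $\mathscr Z_*$ with probability tending to one.

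\begin{theorem}\label{th:any}
\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{as:vm} and \ref{as:m}, $s(\mathscr Z_*)\ge2^{-m^2}$. The constant is the best possible.
\item Fix $m$ and $\mathcal Z$. There is a DGP that satisfies Assumptions \ref{as:vm}, \ref{as:het}, and \ref{as:m} and has $\mathscr Z_*=\Zv$ if and only if $L\le m^2$.
\end{enumerate}
\end{theorem}

Sharper testable implications therefore postpone the problem but do not remove it. With a binary outcome, they raise the threshold from three instruments to four.

\section{Continuous Outcomes}

Some restriction on the outcome is necessary. In a follower design where the followers of different instruments have outcomes in disjoint intervals, \eqref{eq:follow} gives $\Zs=\Zv$ for every $L$. We rule this out by limiting how much the likelihood ratios between response types vary with the outcome.

\begin{assumption}\label{as:smooth}
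Let $\Lambda>0$. For each $d$, there are a $\sigma$-finite measure $q_d$, a measurable map $\lambda_d:\mathbb R\to[0,\Lambda]$, and positive functions $r_d(\cdot,t)$ on $[0,\Lambda]$ such that, for all $B$, $u$, $u'$, and $t$ in the support of $T$,
\[
\mathbb P(Y_d\in B|T=t)=\int_B r_d(\lambda_d(y),t)\,\mathrm dq_d(y),\qquad
|\log r_d(u,t)-\log r_d(u',t)|\le|u-u'| .
\]
\end{assumption}

\begin{example}
Assumption \ref{as:smooth} holds if $Y_d\in[0,1]$ has $\Lambda$-Lipschitz log densities given $T$. It also holds, with $\Lambda=b/\sigma$, if $Y_d=M_d+\sigma\varepsilon_d$, where $M_d\in[0,b]$ depends arbitrarily on $T$ and $\varepsilon_d$ is standard logistic and independent of $(M_d,T)$.

To verify the second claim, let $f_\mu$ be the density of $\mu+\sigma\varepsilon_d$. Let $q_d$ have density $q=(f_0f_b)^{1/2}$, and set $\lambda_d=\frac12\log(f_b/f_0)+b/(2\sigma)$, which increases from $0$ to $b/\sigma$. Since $\partial_y\log f_\mu$ is increasing in $\mu$, we have $|\partial_y\log(f_\mu/q)|\le\lambda_d'$ for $\mu\in[0,b]$. The resulting log-Lipschitz bound is preserved by mixing over $\mu$.
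\end{example}

\begin{theorem}\label{th:cont}
\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{as:vm} and \ref{as:smooth}, $s(\Zs)\ge e^{-17\lceil5\Lambda\rceil}$.
\item If Assumption \ref{as:het} also holds and $L>4\lceil\Lambda/\log2\rceil$, then $\Zs\ne\Zv$.
\item Let all instruments be binary. There is a DGP satisfying Assumptions \ref{as:vm}, \ref{as:het}, and \ref{as:smooth} that has $\Zs=\Zv$ if $L\le1+\Lambda/\log3$, and $s(\Zs)\le e^{-\Lambda/4}$ otherwise.
\end{enumerate}
\end{theorem}

Here $\Lambda$ plays the role of $m$. The smallest possible share of survivors is exponential in $\Lambda$, and the threshold for exact recovery is linear in $\Lambda$. For fixed $\Lambda$, the fraction of survivors that are valid again tends to zero exponentially in $L$, uniformly over DGPs. The constants in (i) are crude.

Part (i) rests on the following inequality. It involves neither the dimension of the Hilbert space nor the distribution of the values of $G$, which may be highly skewed when the instruments interact.

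\begin{lemma}\label{le:cone}
Let $G:\mathcal Z\to\mathbb R$, and let $H$ map $\mathcal Z$ into a real Hilbert space. Suppose that $\|\Delta H(z,z')\|\le\Delta G(z,z')$ whenever $z\le z'$. Then the pairs with $\|\Delta H\|\le4\Delta G$ have share at least $e^{-8.5}$.
\end{lemma}

\section{Aggregating the Surviving Pairs}

\citet{SW} propose combining the pairwise estimates with weights chosen by the researcher. If all survivors are valid, any nonnegative weights give a convex average of treatment effects. We now identify summaries that remain causal when most survivors are invalid. We enlarge the model to allow failures of exclusion and random assignment, provided that the screen detects them.

\begin{assumption}\label{as:block}
The support of $Z$ is a finite union of disjoint blocks. Each block $b$ with more than one element can be labeled as a grid so that Assumption \ref{as:vm} holds for the potential variables indexed by that block, with integrable potential outcomes $Y^b_0$ and $Y^b_1$. No pair with values in different blocks both survives and has $\Delta p>0$.
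\end{assumption}

The researcher need not know the blocks or the labels. Assumption \ref{as:vm} is the case of one block. Another case arises when one instrument has a detectable direct effect and the others satisfy Assumption \ref{as:vm} at each of its values. Nothing is assumed about the detection of defiers within a block.

Let $\tau_b=Y_1^b-Y_0^b$, and suppose that $\mathscr Z_+=\{(z,z')\in\Zs:\Delta p(z,z')>0\}$ is nonempty. Define the Wald ratios on $\mathscr Z_+$ and their weighted averages by
\[
\beta(z,z')=\frac{E[Y|Z=z']-E[Y|Z=z]}{\Delta p(z,z')},\qquad
\theta_\gamma=\frac{\sum_{\mathscr Z_+}(\Delta p)^\gamma\beta}{\sum_{\mathscr Z_+}(\Delta p)^\gamma}.
\]

\begin{theorem}\label{th:agg}
Under Assumption \ref{as:block}, with $b$ ranging over the blocks that have more than one element:
\begin{enumerate}
\item If $\gamma\ge1$, then $\theta_\gamma=\sum_bE[\omega_b\tau_b]$ for random weights $\omega_b\ge0$ with $\sum_bE[\omega_b]=1$.
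\item If $\tau_b\ge c$ a.s.\ for all $b$, then more than half of the pairs in $\mathscr Z_+$ have $\beta\ge c$. The same holds with both inequalities reversed.
\item For every $\gamma<1$, there is a follower design with two binary instruments and a binary outcome in which $Y_1\ge Y_0$ a.s., every nontrivial valid pair has a positive LATE, and $\theta_\gamma<0$.
\end{enumerate}
\end{theorem}

The mechanism in (i) is familiar from two-stage least squares, where positive dependence among monotone instruments yields nonnegative weights \citep[see][]{MTW,Yu}. The additional point is that survival is itself a monotone event, so screening does not destroy the property. No condition on the distribution of $Z$ is needed, because $\theta_\gamma$ does not use it.

By (ii), every median of the surviving ratios lies in any interval that contains the individual effects. Existing guarantees for medians of IV estimates require a valid majority \citep{Han,Deaner}. Here the valid pairs may be an arbitrarily small minority.

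\begin{example}[Sign Reversal]\label{ex:sign}
Let $0<\epsilon\le0.01$ and $u=(1-7\epsilon)/2$. Consider the follower design with two binary instruments and the following joint distribution of $J$ and $(Y_0,Y_1)$:
\[
\begin{array}{c|ccc}
 &(0,0)&(1,1)&(0,1)\\\hline
J=1&u+2\epsilon&2\epsilon&\epsilon\\
J=2&u&0&2\epsilon
\end{array}
\]
The five nontrivial valid pairs have LATEs $\epsilon/(u+5\epsilon)$ (twice), $2\epsilon/(u+2\epsilon)$ (twice), and $3\epsilon$. The invalid pair $((0,1),(1,0))$ survives strictly, because
\[
(\Delta F_{0,\{0\}},\Delta F_{0,\{1\}},\Delta F_{1,\{0\}},\Delta F_{1,\{1\}})=(\epsilon,2\epsilon,2\epsilon,\epsilon).
\]
It has first stage $3\epsilon$ and Wald ratio $-1/3$. The reversals of these six pairs have negative first stages and are removed.

For $\epsilon=0.01$, the average treatment effect is $0.03$ and $\theta_1\approx0.026$, but $\theta_0\approx-0.030$. If $Z$ is uniform, $\theta_0$ results from applying the illustrative weights in Section 2.3 of \citet{SW} to the survivors.
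\end{example}

\begin{remark}[Estimation]
By \eqref{eq:screen}, a survivor with $\Delta p=0$ has the same distribution of $(Y,D)$ at both values. Hence $\theta_1$ is the sum of the reduced forms over $\Zs$ divided by the sum of the first stages over $\Zs$. For a fixed support, i.i.d.\ data, and $E[Y^2]<\infty$, the selection result cited in Section 2.1 and the delta method show that the sample analog is $\sqrt n$-consistent and asymptotically normal.
\end{remark}

\section{Conclusion}

With multiple monotone instruments, the valid pairs force many invalid pairs to pass the tests of IV validity. The richness of the outcome determines how many, and no DGP avoids the problem. Survival should then not be read as evidence that a pair identifies a LATE, although the median and the first-stage-weighted average of the survivors keep a causal meaning.

We have not determined the exact constant in Theorem \ref{th:floor}(i), and we conjecture that it is $2/4^m$. Our lower bounds also do not cover normal outcomes whose means depend on the response type, or instruments whose direction depends on the values of the other instruments.

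\appendix
\section{Auxiliary Results}

Let $X$ and $X'$ be independent and uniform on $\mathcal Z$. We write $\mathsf P$, $\mathsf E$, and $\Var$ for probabilities and moments of $(X,X')$, so that $s(\mathscr A)=\mathsf P(\mathscr A)$. A function of $(z,z')$ is called \emph{increasing} if it is nonincreasing in $z$ and nondecreasing in $z'$. An event is increasing if its indicator is, and decreasing if its complement is increasing.

Harris's inequality states that bounded nondecreasing functions of finitely many independent real random variables have nonnegative covariance \citep{Harris,EPW}. Applied to the coordinates of $(-X,X')$, it gives
\begin{equation}\label{eq:harris}
\mathsf E[fg]\ge\mathsf E[f]\,\mathsf E[g]\quad\text{for increasing }f,g .
\end{equation}
If $F$ is nondecreasing on $\mathcal Z$, then $\Delta F$ is increasing, and exchanging $X$ and $X'$ shows that
\begin{equation}\label{eq:half}
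\mathsf E[\Delta F]=0,\qquad\mathsf P(\Delta F\ge0)=\tfrac12+\tfrac12\mathsf P(\Delta F=0)>\tfrac12 .
\end{equation}
Combining \eqref{eq:harris} and \eqref{eq:half} to bound an intersection of $N$ events below by $2^{-N}$ is the argument of \citet{Kleitman}. The next lemma is the standard lower bound for the dimension of a partial order \citep{DM}. We identify a set $S\subseteq\{1,\dots,L\}$ with its indicator vector in $\mathcal Z$.

\begin{lemma}\label{le:dim}
Let $\mathcal F$ be a family of nondecreasing functions on $\mathcal Z$. Suppose that whenever $z\not\le z'$, some $F\in\mathcal F$ has $F(z)>F(z')$. Then there are distinct $F^1,\dots,F^L\in\mathcal F$ such that $F^\ell(S)>F^\ell(S')$ whenever $\ell\in S\setminus S'$.
\end{lemma}

\begin{proof}
Choose $F^\ell$ with $F^\ell(\{\ell\})>F^\ell(\{\ell\}^c)$. The inequality follows by monotonicity. For $k\ne\ell$, the functions $F^k$ and $F^\ell$ rank $\{k\}$ and $\{\ell\}$ in opposite ways, so they are distinct.
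\end{proof}

For a map $\phi$ from $\mathcal Z$ into a Hilbert space, say that $G$ \emph{dominates} $\phi$ if $\|\Delta\phi(z,z')\|\le\Delta G(z,z')$ whenever $z\le z'$. Scalar comparisons of this kind appear in \citet{Newman}. Write $\Var(\phi)=\mathsf E\|\phi(X)-\mathsf E\phi(X)\|^2=\frac12\mathsf E\|\Delta\phi\|^2$.

\begin{lemma}\label{le:var}
If $G$ dominates $\phi$, then $\Var(\phi)\le\Var(G)$.
\end{lemma}

\begin{proof}
If $L=1$, any two values are comparable, so $\|\Delta\phi\|\le|\Delta G|$ for all pairs. For $L>1$, write
\[
\Var(\phi)=\mathsf E[\Var(\phi|X_L)]+\Var(\mathsf E[\phi|X_L]),
\]
and decompose $\Var(G)$ in the same way. The first terms are ordered by induction. By the triangle inequality, $\mathsf E[G|X_L]$ dominates $\mathsf E[\phi|X_L]$, so the second terms are ordered by the case $L=1$.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{th:floor}]
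(i) Write $F_{dj}=F_{d,\{j\}}$. By \eqref{eq:F}, $\Zs$ is the intersection of the $2m$ increasing events $\{\Delta F_{dj}\ge0\}$. The event $\{\Delta p>t\}$ is also increasing. The second claim follows from \eqref{eq:harris} and \eqref{eq:half}.

For the first claim, let $A=\{\Delta F_{0j}\ge0\text{ for all }j\}$, so that $\mathsf P(A)\ge2^{-m}$. For nonempty $I\subseteq\{1,\dots,m\}$, define
\begin{gather*}
U_I=A\cap\{\Delta F_{1j}\ge0\text{ for all }j\in I\},\\
N_I=\{\Delta F_{1j}<0\text{ for all }j\notin I\},\qquad
N_I'=\{\Delta F_{1j}>0\text{ for all }j\notin I\}.
\end{gather*}
On $A$ we have $\sum_j\Delta F_{1j}=\Delta p=\sum_j\Delta F_{0j}\ge0$, so some $\Delta F_{1j}$ is nonnegative. Hence the $2^m-1$ events $U_I\cap N_I$ cover $A$. The events $U_I$ and $N_I'$ are increasing, $N_I$ is decreasing, and $\mathsf P(N_I)=\mathsf P(N'_I)$ by exchanging $X$ and $X'$. Two applications of \eqref{eq:harris} give
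\[
\mathsf P(U_I\cap N_I)\le\mathsf P(U_I)\mathsf P(N_I')\le\mathsf P(U_I\cap N_I')\le s(\Zs).
\]
Summing over $I$ yields $2^{-m}\le(2^m-1)s(\Zs)$.

(ii) We give a construction for arbitrary $L$. Let $L_0=\min\{L,2m-1\}$, and take a follower design with $\pi_1/(K_1-1)>1-\pi_1$. To the instruments $2,\dots,L_0$, assign distinct elements of
\[
\{(j,1):2\le j\le m\}\cup\{(1,j):2\le j\le m\}
\]
as the values of $(Y_0,Y_1)$ for their followers. All other individuals have $(Y_0,Y_1)=(1,1)$.

Let $(z,z')$ survive. For each $\ell\in\{2,\dots,L_0\}$ there is a cell $(d,j)$ such that $Y_d=j$ exactly when $J=\ell$. By \eqref{eq:follow}, $z_\ell\le z_\ell'$. If $z_1>z_1'$, then $\Delta p\le-\pi_1/(K_1-1)+1-\pi_1<0$, which contradicts survival. So every survivor has $z_\ell\le z'_\ell$ for all $\ell\le L_0$, and counting such pairs proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
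If $L\le2m-1$, the preceding construction has $L_0=L$ and hence $\Zs=\Zv$.

Conversely, suppose that $\Zs=\Zv$. Lemma \ref{le:dim} applies to the functions $F_{dj}$, so $L\le2m$. If $L=2m$, then $F^1,\dots,F^L$ enumerate these functions. Let $S$ be the set of those $\ell$ for which $F^\ell$ is one of $F_{11},\dots,F_{1m}$. The lemma gives $F_{1j}(S)>F_{1j}(S^c)$ and $F_{0j}(S^c)>F_{0j}(S)$ for every $j$. Summing over $j$, we obtain both $p(S)>p(S^c)$ and $p(S^c)>p(S)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}]
Let $\nu_{ij}(z)=\mathbb P(Y_0=i,Y_1=j,D_z=1)$ and $\rho_{ij}=\mathbb P(Y_0=i,Y_1=j)$. The $m^2$ functions $\nu_{ij}$ are nondecreasing. Let $U$ be uniform on $(0,1)$ and independent of $(Y_0,Y_1,Z)$, and replace the potential treatments by
\[
\tilde D_z=1\{U\le\nu_{Y_0Y_1}(z)/\rho_{Y_0Y_1}\}.
\]
For each $z$, the vectors $(Y_0,Y_1,\tilde D_z)$ and $(Y_0,Y_1,D_z)$ have the same distribution. The new DGP is therefore observationally equivalent, and it satisfies Assumption \ref{as:vm}. Every pair with $\Delta\nu_{ij}\ge0$ for all $i,j$ is valid in it and so belongs to $\mathscr Z_*$. By \eqref{eq:harris} and \eqref{eq:half}, $s(\mathscr Z_*)\ge2^{-m^2}$. If Assumption \ref{as:het} holds and $\mathscr Z_*=\Zv$, then Lemma \ref{le:dim} applies to the $\nu_{ij}$ and gives $L\le m^2$.

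Now let $L\le m^2$. Take a follower design in which the followers of $\ell$ have $(Y_0,Y_1)=(i_\ell,j_\ell)$, with these $L$ vectors distinct. Consider any observationally equivalent DGP satisfying Assumption \ref{as:vm}, and let $\nu'_{ij}$ be its analog of $\nu_{ij}$. When instrument $k$ is raised by one step, the slacks in \eqref{eq:screen} identify the mass of the compliers and both of their marginal outcome distributions. The mass is $\pi_k/(K_k-1)$, and the marginals are concentrated at $i_k$ and $j_k$. So these compliers have $(Y_0,Y_1)=(i_k,j_k)$ a.s.

Adding signed steps along a grid path from $z$ to $z'$ gives
\[
\Delta\nu'_{i_\ell j_\ell}(z,z')=\pi_\ell\,\frac{z'_\ell-z_\ell}{K_\ell-1}\quad\text{for all }\ell .
\]
The left side is nonnegative for a valid pair. Hence only pairs with $z\le z'$ can be valid, and $\mathscr Z_*=\Zv$. Finally, take $L=m^2$ and let all $K_\ell\to\infty$. Then \eqref{eq:valid} gives $s(\mathscr Z_*)\to2^{-m^2}$, so the constant is the best possible.
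\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cone}]
Let $a$ be the smallest number with $\mathsf P(G(X)\le a)\ge1/32$, and let $b$ be the largest number with $\mathsf P(G(X)\ge b)\ge1/32$. Then $a\le b$, the set $C=\{z:a\le G(z)\le b\}$ satisfies $\mathsf P(X\notin C)\le1/16$, and
\begin{equation}\label{eq:gap}
\mathsf P(\Delta G\ge b-a)\ge2^{-10}.
\end{equation}

\textbf{Step (i): Localization.} Fix $R>b-a$. Since $H$ takes finitely many values, we may assume that it maps into a Euclidean space. Let $\xi$ be a standard Gaussian vector in that space. Regard $\psi(h)=\exp(\mathrm i\langle\xi,h\rangle/R)$ as an element of complex $L^2$ of the distribution of $\xi$. Then
\[
\|\psi(h)\|=1,\qquad\langle\psi(h),\psi(h')\rangle=e^{-\|h-h'\|^2/(2R^2)},\qquad\|\psi(h)-\psi(h')\|\le\|h-h'\|/R .
\]
Define
\[
\phi=1_C\,\psi(H),\qquad G_1=1\{G>b\}-1\{G<a\},\qquad G_2=\min\{b,\max\{a,G\}\}/R .
\]
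The functions $G$, $G_1$, and $G_2$ are nondecreasing, and $G_1+G_2$ dominates $\phi$. To check this, let $z\le z'$. If both points are in $C$, then $\|\Delta\phi\|\le\|\Delta H\|/R\le\Delta G_2$. If exactly one is, then $\|\Delta\phi\|=1=\Delta G_1$. If neither is, then $\Delta\phi=0$.

\textbf{Step (ii): The spread of $H$.} We have $\Var(G_1)\le\mathsf E[G_1^2]\le1/16$. Also $\Var(G_2)\le1/4$, because the range of $G_2$ has length at most one. Lemma \ref{le:var} gives $\Var(\phi)\le(1/4+1/2)^2=9/16$. Therefore
\[
\mathsf E\big[1_C(X)1_C(X')e^{-\|\Delta H\|^2/(2R^2)}\big]=\|\mathsf E\phi\|^2=\mathsf P(X\in C)-\Var(\phi)\ge\frac38 .
\]
It follows that $\mathsf P(X,X'\in C,\ \|\Delta H\|\le2R)\ge3/8-e^{-2}>0.23$. Let $R\downarrow b-a$. Since $\Delta G\ge-(b-a)$ on $C\times C$, we obtain
\begin{equation}\label{eq:spread}
\mathsf P\big(\Delta G-\|\Delta H\|\ge-3(b-a)\big)\ge0.23 .
\end{equation}

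\textbf{Step (iii): Correlation.} If $w\le z$ and $z'\le w'$, the triangle inequality gives
\[
\|\Delta H(w,w')\|\le\Delta G(w,z)+\|\Delta H(z,z')\|+\Delta G(z',w').
\]
Hence $\Delta G-\|\Delta H\|$ is increasing. By \eqref{eq:harris}, the events in \eqref{eq:gap} and \eqref{eq:spread} occur together with probability at least $0.23\cdot2^{-10}>e^{-8.5}$. On their intersection, $\|\Delta H\|\le\Delta G+3(b-a)\le4\Delta G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
Let $G_{d,u}(z)=E[r_d(u,T)D_z]$. This function is nondecreasing in $z$. It is Lipschitz in $u$, because $T$ takes finitely many values. Since $F_{d,B}=\int_BG_{d,\lambda_d(y)}\,\mathrm dq_d(y)$,
\begin{equation}\label{eq:suff}
\{\Delta G_{d,u}\ge0\text{ for all }d\text{ and }u\}\subseteq\Zs .
\end{equation}

(i) Divide $[0,\Lambda]$ into $\lceil5\Lambda\rceil$ closed intervals of equal length $h\le1/5$. Fix $d$ and one interval $I=[u_0,u_0+h]$. Set $G=G_{d,u_0}$, and let $H(z)\in L^2(I)$ be the function $u\mapsto e^{-1/5}h^{-1/2}\partial_uG_{d,u}(z)$. For $z\le z'$ and almost all $u\in I$,
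\[
|\partial_u\Delta G_{d,u}|\le E[r_d(u,T)(D_{z'}-D_z)]\le e^{1/5}\Delta G .
\]
Thus $G$ dominates $H$. For an arbitrary pair and all $u\in I$, the Cauchy--Schwarz inequality gives
\[
|\Delta G_{d,u}-\Delta G|\le he^{1/5}\|\Delta H\|\le\|\Delta H\|/4 .
\]
By Lemma \ref{le:cone}, the increasing event $\{\Delta G_{d,u}\ge0\text{ for all }u\in I\}$ has probability at least $e^{-8.5}$. Apply \eqref{eq:harris} to these $2\lceil5\Lambda\rceil$ events and use \eqref{eq:suff}.

(ii) Suppose that $\Zs=\Zv$. By \eqref{eq:suff}, Lemma \ref{le:dim} applies to the functions $G_{d,u}$ and yields $F^\ell=G_{d_\ell,u_\ell}$. Cover $[0,\Lambda]$ by $\lceil\Lambda/\log2\rceil$ intervals of length at most $\log2$. By the pigeonhole principle, three instruments, say $1,2,3$, have the same $d_\ell=d$ and have $u_\ell$ in the same interval.

For distinct $i,j\in\{1,2,3\}$, let $a_{ij}(u)=G_{d,u}(\{i,j\})-G_{d,u}(\{i\})$. This is a nonnegative combination of the functions $r_d(u,t)$. So $a_{ij}(u_k)\ge a_{ij}(u_j)/2$ for all $k\in\{1,2,3\}$. For each ordering $(i,j,k)$ of $1,2,3$, the lemma gives $G_{d,u_i}(\{i\})>G_{d,u_i}(\{j,k\})$, which is equivalent to
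\[
a_{ji}(u_i)>a_{ij}(u_i)+a_{jk}(u_i).
\]
The right side is at least $[a_{ij}(u_j)+a_{jk}(u_k)]/2$. Summing over the six orderings shows that $\sum_{i\ne j}a_{ij}(u_j)$ strictly exceeds itself, a contradiction.

(iii) Let $L_0=\min\{L,1+\lfloor\Lambda/\log3\rfloor\}$ and $u_\ell=(\ell-1)\log3$. Take a follower design with $Y_0=Y_1\in[0,\Lambda]$. Let the joint density of $(J,Y_0)$ at $(\ell,y)$ be proportional to $e^{-|y-u_\ell|}$ for $\ell\le L_0$ and to a constant $\epsilon>0$ for $\ell>L_0$. Assumption \ref{as:smooth} holds with Lebesgue measure on $[0,\Lambda]$ and $\lambda_d(y)=y$ there.

Fix $\ell\le L_0$. At $y=u_\ell$, the term for instrument $\ell$ equals one. The terms for the other instruments up to $L_0$ sum to strictly less than $2\sum_{j\ge1}3^{-j}=1$. For small $\epsilon$, the term for $\ell$ thus exceeds the sum of all other terms near $u_\ell$. By \eqref{eq:follow}, every survivor has $z_\ell\le z_\ell'$. If $L_0=L$, then $\Zs=\Zv$. Otherwise $L_0>\Lambda/\log3$, and $s(\Zs)\le(3/4)^{L_0}\le e^{-\Lambda/4}$.
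\end{proof}

\begin{proof}[Proof of Theorem \ref{th:agg}]
Every pair in $\mathscr Z_+$ lies within a block. We apply \eqref{eq:harris} and \eqref{eq:half} on the grid of each block $b$. On that grid, $\mathscr Z_+$ is an increasing event by \eqref{eq:F}, and its pairs satisfy
\[
\Delta p=E[D_{z'}-D_z],\qquad\beta\,\Delta p=E[\tau_b(D_{z'}-D_z)] .
\]

(i) Let $\kappa=(\Delta p)^{\gamma-1}$ on $\mathscr Z_+$ and $\kappa=0$ elsewhere. For $\gamma\ge1$, this function is increasing on each block. For almost every individual, $z\mapsto D_z$ is nondecreasing on the block. So \eqref{eq:harris} and \eqref{eq:half} give
\[
W_b=\sum_{z,z'\in b}\kappa(z,z')(D_{z'}-D_z)\ge0\quad\text{a.s.}
\]
The numerator of $\theta_\gamma$ is $\sum_bE[W_b\tau_b]$, and the denominator is $\sum_bE[W_b]>0$. Set $\omega_b=W_b/\sum_{b'}E[W_{b'}]$.

(ii) The function $M(z)=E[(\tau_b-c)D_z]$ is nondecreasing on block $b$. A pair of $\mathscr Z_+$ in this block has $\beta\ge c$ exactly when $\Delta M\ge0$. If the block contains a pair of $\mathscr Z_+$, then
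\[
\mathsf P(\Delta M\ge0\,|\,\mathscr Z_+)\ge\mathsf P(\Delta M\ge0)>\tfrac12 .
\]
Adding the counts over the blocks proves the claim. For the reversed inequalities, use $c-\tau_b$ in place of $\tau_b-c$.

(iii) In Example \ref{ex:sign}, the five nontrivial valid pairs have first stages in $[1/4,1]$ and LATEs in $(0,5\epsilon)$. The numerator of $\theta_\gamma$ is therefore at most
\[
25\epsilon\max\{1,4^{-\gamma}\}-(3\epsilon)^\gamma/3 .
\]
For $\gamma<1$, this is negative when $\epsilon$ is small enough.
\end{proof}

\end{document}
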